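# From Exponential to Polynomial Guarantees for Greedy Active Perception

Claude

*Autonomous unpublished manuscript*

## Abstract

An agent that may use only $K$ of its $N$ sensors at a time must plan which ones to use in order to stay informed about a changing hidden state. Satsangi, Whiteson, Oliehoek and Spaan made such planning scalable by placing *greedy maximization* inside the Bellman backup. They proved that, when value functions are *submodular*, this attains a fraction $(1-e^{-1})^{2t}$ of the optimal value at horizon $t$.

In this article, we replace this exponentially small fraction, for the negative entropy reward, by $1/(9\tau(2+\ln|S|))$. Here $S$ is the state space, $\gamma$ is the discount factor, and $\tau\le\min\{t,1/(1-\gamma)\}$. We obtain the same guarantee for a point-based planner without assuming submodular value functions: it suffices that the sensors are independent given the current state. For that planner the guarantee is tight up to a constant, and improving it by more than logarithmic factors with any planner is NP-hard. For general rewards, we show that the worst-case ratio under submodularity is exactly $(1-(1-1/K)^K)^t$.

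## 1 Introduction

Camera networks and sensing robots often collect more data than they can transmit or process. For example, a tracking system may be able to analyze only a few video streams at a time. Its choice of streams determines what it knows now, and also whether it will know where to look later. This *active perception* task can be modeled as a *partially observable Markov decision process* (POMDP) whose reward measures the certainty of the agent's belief.

Such a POMDP has an action for every set of at most $K$ sensors. To avoid enumerating them, Satsangi et al. (2020) proposed *greedy point-based value iteration* (greedy PBVI), which builds each set one sensor at a time. Their main result (their Theorem 4) concerns the value $V^G_t$ obtained by greedy backups at all beliefs. If the action-value functions of all policies are non-negative, monotone and submodular, then

$$V^G_t(b)\ge(1-e^{-1})^{2t}\,V^*_t(b). \tag{1}$$

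Their Theorem 6 states the same bound for the entropy reward. It assumes that readings from different time steps are independent given a single state, and that every policy has a convex value function. They list the relaxation of the independence condition as future work.

In this article, we show that the loss under the entropy reward is at most linear in the horizon, and bounded independently of it when $\gamma<1$. For example, with 21 states, $t=50$ and $\gamma=0.99$, the factor in (1) is about $10^{-20}$, while ours exceeds $1/1800$. The main idea is to bound the value of *every* closed-loop policy in terms of the information that single measurements would give an agent that has not yet observed anything. Greedy backups secure a fixed share of that information, so their errors do not multiply across time.

The same idea removes the cross-time independence and convexity assumptions. It also applies to point-based backups, with no density requirement on the belief set. Finally, we give matching or nearly matching negative results. One of them shows that exponential decay is unavoidable for general rewards.

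## 2 Related Work

To our knowledge, (1) is the best published ratio for greedy planning in active perception POMDPs. In a recommendation model, David et al. (2016) analyze greedy value iteration by comparing it with an optimal value at a different discount factor. Theorem 1 below applies that idea, and we claim no novelty for it. The resulting ratio is still exponentially small, and Theorem 5 shows that submodularity alone gives nothing better.

Williams et al. (2007) and Tzoumas et al. (2016) prove constant factors for greedy sensor scheduling. However, they use a single information objective for the whole schedule, and their benchmark is open-loop. Golovin and Krause (2011) and Chen et al. (2015) compete with closed-loop policies, but for a static state. Ghasemi and Topcu (2019) analyze greedy selection within one step of a POMDP. Recent guarantees for decision processes with submodular rewards (Rohwedder and Zenklusen 2026; Chen et al. 2026) assume an observable state.

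Our upper bound on the optimal value draws on three known ideas. Majumdar et al. (2022) bound the performance of sensor-based policies by replacing observations with state-independent ones. Jayram (2009) proved an approximate chain rule for the squared Hellinger distance (see also Foster et al. 2024, Lemma D.2), and our Lemma 1 is an analogue for the triangular discrimination. Lemma 2 is a variant of the comparison between relative entropy and Hellinger distance under a bounded likelihood ratio (Birgé and Massart 1998). We prove both lemmas in the form we need.

## 3 Background

This section fixes the model and recalls the facts we use. Logarithms are natural unless indicated.

### 3.1 Active Perception POMDPs

The hidden state follows a Markov chain on $n=|S|$ states, with a transition matrix $T$ that does not depend on the actions. Each state determines a joint distribution of $N$ finite-valued readings. An action is a set $a$ of sensors, and it is *feasible* if $|a|\le K$, where $1\le K\le N$. After the transition, the agent sees the readings $z$ of the sensors in $a$. Their distribution in state $s$ is $O(z\mid s,a)$. A belief $b$ is thus predicted to $bT$ and then updated to $b^{a,z}$.

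Given a reward $\rho(b)\ge0$, a discount $\gamma\in(0,1]$ and a function $V$, let

$$Q_V(b,a)=\rho(b)+\gamma\,\mathbb E_z\,V(b^{a,z}).$$

The optimal values are $V^*_0=\rho$ and $V^*_j(b)=\max_{|a|\le K}Q_{V^*_{j-1}}(b,a)$. For a policy $\pi$ with values $V^\pi_j$, where $V^\pi_0=\rho$, we write $Q^\pi_j=Q_{V^\pi_{j-1}}$. For a horizon $t\ge1$, the *effective horizon* is $\tau=\sum_{i=0}^{t-1}\gamma^i$.

Posteriors given more sensors average to the posterior given fewer. Jensen's inequality therefore gives:

$$W\text{ convex}\ \Longrightarrow\ a\mapsto\mathbb E_zW(b^{a,z})\text{ is monotone, with value }W(bT)\text{ at }\emptyset. \tag{2}$$

The *entropy reward* is $\rho(b)=\ln n-H(b)$, that is, negative entropy shifted to be non-negative. Let $I_\mu(a)$ be the mutual information between a state $s\sim\mu$ and the readings of $a$ in that state. It is monotone in $a$, and the entropy reward satisfies

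$$\mathbb E_z\,\rho(b^{a,z})=\rho(bT)+I_{bT}(a). \tag{3}$$

### 3.2 Greedy Maximization

Greedy maximization starts from $\emptyset$ and, $K$ times, adds a new sensor with the largest marginal gain. Ties go to the lowest index. Let

$$\beta=1-(1-1/K)^K>1-e^{-1}.$$

Nemhauser et al. (1978) proved that, for a monotone submodular function $F$, the greedy set $a^G$ satisfies

$$F(a^G)\ge\beta F(a)+(1-\beta)F(\emptyset)\quad\text{for all feasible }a. \tag{4}$$

*Greedy value iteration* sets $V^G_0=\rho$, $Q^G_j=Q_{V^G_{j-1}}$ and $V^G_j(b)=Q^G_j(b,a^G)$, where $a^G$ is the greedy set for $Q^G_j(b,\cdot)$. Thus $V^G_t$ is the true value of the greedy policy.

**Definition 1.** Condition (S) holds if $Q^G_j(b,\cdot)$ is monotone and submodular for all $b$ and $1\le j\le t$.

**Definition 2.** Condition (CI) holds if the $N$ readings at one time step are mutually independent given the state at that step.

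Condition (S) is the hypothesis of (1), required only of the greedy policy. Under (CI), $I_\mu$ is submodular (Krause and Guestrin 2005), although $Q^G_j$ need not be.

## 4 Guarantees for Greedy Planning

This section states the positive results. The longer proofs are collected in the appendix.

### 4.1 Bounds given a general reward

**Theorem 1.** *If (S) holds, then $V^G_t(b)\ge\beta^tV^*_t(b)$ for all $b$.*

*Proof.* Since $Q^G_j(b,\emptyset)\ge\rho(b)$, inequality (4) gives

$$V^G_j(b)\ge\rho(b)+\beta\gamma\max_{|a|\le K}\mathbb E_zV^G_{j-1}(b^{a,z}).$$

By induction, $V^G_t$ is at least the optimal value with discount $\beta\gamma$. Changing the discount from $\gamma$ to $\beta\gamma$ multiplies each non-negative reward by at least $\beta^t$. ∎

Section 5 shows that this ratio is exact. To do better, we must use the form of the reward.

### 4.2 Bounds given belief entropy

Fix an initial belief $b_0$. An agent that never senses holds the *blind beliefs* $\mu_k=b_0T^k$. Define

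$$g_k=\max_{|a|\le K}I_{\mu_k}(a),\qquad V^\emptyset=\sum_{k=0}^t\gamma^k\rho(\mu_k),\qquad G=\sum_{k=1}^t\gamma^kg_k.$$

A closed-loop policy can gain far more than $g_k$ at step $k$, because earlier readings tell it where to look. The next theorem limits this advantage, with no assumption on the sensors.

**Theorem 2.** *For the entropy reward, the belief $b_k$ reached by any policy after $k$ steps satisfies*

$$\mathbb E\,\rho(b_k)\le2\rho(\mu_k)+\tfrac{16}{3}(2+\ln n)\sum_{j=1}^kg_j. \tag{5}$$

*Consequently, $V^*_t(b_0)\le2V^\emptyset+\frac{16}{3}\tau(2+\ln n)\,G$.*

*Proof.* Given in Section 7.1.

Greedy value iteration earns at least $V^\emptyset+\beta G$ under (S), and at least $V^\emptyset+G/K$ under (CI). This yields our main result.

**Theorem 3.** *For the entropy reward, the following hold for all $b_0$, $t$ and $\gamma$.*

*(a) If (S) holds, then*

$$V^G_t(b_0)\ge\max\left\{\beta^t,\ \frac1{9\tau(2+\ln n)}\right\}V^*_t(b_0).$$

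*(b) If (CI) holds, then*

$$V^G_t(b_0)\ge\frac{V^*_t(b_0)}{6K\tau(2+\ln n)}.$$

*Proof.* Given in Section 7.1.

Part (a) improves (1) for every choice of parameters. Part (b) allows arbitrary transition matrices and assumes nothing about value functions.

Dropping the convexity assumption matters. Consider a policy that senses nothing except at one interior belief $b$, where it selects $a$. Its value $V^\pi_1$ jumps by $\gamma I_{bT}(a)$ at $b$. Convex functions are continuous at interior points, so convexity for literally all policies would force $I_{bT}(a)=0$.

Theorem 3, like (1), assumes backups at all beliefs. We next treat a finite belief set, and remove the factor $K$ at the same time.

### 4.3 Bounds given point-based backups

Point-based planners (Pineau et al. 2006) represent values by vectors, and entropy can be represented by its tangents (Araya-López et al. 2010). We use greedy PBVI with *exact tangents*: the current reward is evaluated exactly, and tangents for later rewards are taken at the posteriors that each backup produces.

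Let $B$ be a finite belief set and $\Gamma_0=\{\mathbf 0\}$. Write

$$W_j(b)=\max_{\alpha\in\Gamma_j}\alpha\cdot b,\qquad \hat V_j=\rho+W_j.$$

For $j\ge1$, the set $\Gamma_j$ consists of $\mathbf 0$ and one vector $\alpha_b$ for each $b\in B$, computed as follows.

1. Let $a$ be the greedy set for $Q_{\hat V_{j-1}}(b,\cdot)$.
2. For each $z$, let $\alpha^z\in\Gamma_{j-1}$ attain $W_{j-1}(b^{a,z})$. If $z$ has probability zero, take $b^{a,z}$ to be uniform.
3. Set $\alpha_b(s)=\gamma\sum_{s',z}T(s,s')\,O(z\mid s',a)\left[\ln\big(n\,b^{a,z}(s')\big)+\alpha^z(s')\right]$.

Entries may be $-\infty$, with $0\cdot(-\infty)=0$. The function $W_j$ is convex, and it is finite because $\mathbf 0\in\Gamma_j$.

The vector $\alpha_b$ stands for the plan that selects $a$ and then follows the plan of $\alpha^z$. The vector $\mathbf 0$ stands for never sensing. The planner returns the plan $\hat\pi$ of a vector attaining $W_t(b_0)$.

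**Theorem 4.** *Suppose that the reward is the entropy reward, (CI) holds, and $B$ contains $\mu_0,\dots,\mu_{t-1}$. Then*

$$V^{\hat\pi}_t(b_0)\ \ge\ \hat V_t(b_0)\ \ge\ \frac{V^*_t(b_0)}{9\tau(2+\ln n)}.$$

*Proof.* Given in Section 7.2.

The proof uses only the backup at $\mu_{t-j}$ in iteration $j$, so $O(tNK)$ evaluations of $Q$ suffice. As in the original planner, each evaluation sums over the joint readings of the selected sensors. Any other beliefs may be added to $B$ without losing the guarantee.

## 5 Tightness of the Guarantees

We first show that Theorem 1 cannot be improved, even under the full hypothesis of (1). Policies here are functions of the belief and the time.

**Theorem 5.** *Consider active perception POMDPs with a non-negative, piecewise-linear and convex reward, in which $Q^\pi_j(b,\cdot)$ is non-negative, monotone and submodular for all $\pi$, $j$ and $b$.*

*(a) For all $K$, $t$ and $\gamma$, one of them has $V^G_t(b_0)=\beta^tV^*_t(b_0)>0$.*

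*(b) For fixed $t$, $\gamma$ and $\epsilon>0$, it is NP-hard to distinguish $V^*_t(b_0)=\gamma^t$ from $V^*_t(b_0)\le\gamma^t(1-e^{-1}+\epsilon)^t$ in this class, where $\epsilon<e^{-1}$.*

*Proof.* Given in Section 7.3.

For the entropy reward, the factors $t$ and $\ln n$ are both needed. To approximate $V^*_t$ within ratio $r$ means to compute a number in $[rV^*_t,V^*_t]$.

**Theorem 6.** *Consider the entropy reward with (CI) and $\gamma=1$. There is an absolute constant $C$ such that the following hold.*

*(a) For all integers $\ell\ge1$ and $t\ge\max\{32,8\lceil\log_2(t\ell)\rceil\}$, there is an instance with $\log_2n=\ell+\lceil\log_2(t\ell)\rceil+1$ on which the planner of Theorem 4, with $B$ equal to the set of blind beliefs, has*

$$V^{\hat\pi}_t(b_0)\le\frac{180}{t\ln n}\,V^*_t(b_0).$$

*(b) For all integers $t\ge2$ and $\ell\ge1$ with $2^\ell\ge192t^5\ell^2$, there is an instance with $K=2$ and $\ln n=\Theta(\ell)$ on which*

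$$V^G_t(b_0)\le C\,\frac{\ln(t\ln n)}{t\ln n}\,V^*_t(b_0).$$

*(c) Approximating $V^*_t(b_0)$ within ratio $C(\ln t)/t$ is NP-hard. This holds even when $t$ is given in unary, $\ln n=O(\ln t)$, and the sensors are deterministic.*

*Proof.* Given in Section 7.3.

Thus Theorem 4 is tight up to a constant. Backing up at all beliefs improves the worst case by at most a logarithmic factor. On the instances in (c), Theorem 4 gives ratio $\Omega(1/(t\ln t))$, which is within $O(\ln^2t)$ of the hardness threshold.

## 6 Discussion & Conclusions

We showed that the cost of greedy backups depends sharply on the reward. For general rewards, a constant factor can be lost at every step, and $\beta^t$ is the exact ratio. For belief entropy, the loss is at most proportional to the effective horizon times $2+\ln|S|$. A point-based planner achieves this against the best closed-loop policy, under a condition that can be read off the sensor model.

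The entropy results use two features of the model: actions do not affect the state, and the reward concerns the whole state. We have not determined whether the factor $K$ in Theorem 3(b) is necessary. The examples in Theorem 6 concern (CI), so it also remains open whether (S) permits a better ratio than Theorem 3(a).

## 7 Appendix

### 7.1 Results from subsection 4.2

For $x\ge0$, with $0\ln0=0$, define the non-negative functions

$$\kappa(x)=x\ln x-x+1,\qquad\phi(x)=\frac{(x-1)^2}{x+1}=x-3+\frac4{1+x}.$$

**Lemma 1.** *If $x\ge0$ and $Y\ge0$ is a finite-valued random variable with mean 1, then $\mathbb E\,\phi(xY)\le\phi(x)+\frac{16}3\mathbb E\,\kappa(Y)$.*

*Proof.* For $y\ge0$, direct calculation gives

$$\phi(xy)-\phi(x)-x\phi'(x)(y-1)=\frac{4x^2(y-1)^2}{(1+x)^2(1+xy)}\le4\phi(y),$$

where we used $x^2(1+y)\le(1+x)^2(1+xy)$.

The function $h(y)=(2y+4)\kappa(y)-3(y-1)^2$ has $h(1)=h'(1)=0$ and $h''(y)=4\kappa(y)/y\ge0$. Hence $h\ge0$, and so

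$$\phi(y)\le\frac{2y+4}{3(y+1)}\,\kappa(y)\le\tfrac43\kappa(y).$$

Substitute $y=Y$ and take expectations. The term linear in $Y-1$ vanishes. ∎

**Lemma 2.** *If $L\ge1$, $x\ge0$ and $0\le w\le L$, then $x\ln w-w+1\le(1+\ln L)\,\phi(x)$.*

*Proof.* The left side is largest at $w=\min\{x,L\}$.

Suppose first that $x\le L$, so that the maximum is $\kappa(x)$. We have $\kappa(0)=\phi(0)$. For $x>0$, put $v=(x-1)/(x+1)$. Then

$$\kappa(x)-\phi(x)=x(\ln x-2v),\qquad\ln x=2\sum_{i\ge0}\frac{v^{2i+1}}{2i+1}.$$

If $x\le1$, the series gives $\ln x\le2v$, so $\kappa(x)\le\phi(x)$. If $x\ge1$, it gives $\ln x-2v\le v^2\ln x$. Since $xv^2\le\phi(x)$, we get $\kappa(x)\le(1+\ln x)\phi(x)$. This proves the claim for $x\le L$.

For $x\ge L$, the maximum is $x\ln L-L+1$, which has slope $\ln L$ in $x$. Using $1+\ln L\le L$, the right side has slope

$$(1+\ln L)\left(1-\frac4{(1+x)^2}\right)\ge1+\ln L-\frac{4L}{(1+L)^2}\ge\ln L.$$

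The inequality therefore extends from $x=L$ to all larger $x$. ∎

**Proof of Theorem 2.** It suffices to consider a deterministic policy. Let $h_j=(z_1,\dots,z_j)$, so that the action $a_j$ is a function of $h_{j-1}$. On histories of probability zero, choose feasible actions and beliefs arbitrarily. Let $P$ be the true law of states and readings.

*Step 1: a reference law.* Put $q_j(z\mid a)=\sum_s\mu_j(s)O(z\mid s,a)$. Under the law $R$, the states follow the same chain and the policy is unchanged, but $z_j$ is drawn from $q_j(\cdot\mid a_j)$ regardless of the states. Under $R$, the history is thus independent of the state sequence. Define

$$Y_j=\frac{O(z_j\mid s_j,a_j)}{q_j(z_j\mid a_j)},\qquad\Lambda_k=\prod_{j=1}^kY_j.$$

If $\mu_j(s)>0$ and $O(z\mid s,a)>0$, then $q_j(z\mid a)>0$. Hence $\Lambda_k$ is the density of $P$ with respect to $R$ on the state sequence and $h_k$.

Under $R$, condition on the state sequence and $h_{j-1}$. Then $\Lambda_{j-1}$ is fixed, $Y_j$ has mean 1, and $\kappa(Y_j)$ has mean

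$$\mathrm{KL}\big(O(\cdot\mid s_j,a_j)\,\|\,q_j(\cdot\mid a_j)\big).$$

Since $s_j\sim\mu_j$ is independent of $a_j$ under $R$, averaging gives $\mathbb E_R\,\kappa(Y_j)=\mathbb E_R\,I_{\mu_j}(a_j)\le g_j$. Applying Lemma 1 conditionally at each step, starting from $\phi(\Lambda_0)=0$, yields

$$\mathbb E_R\,\phi(\Lambda_k)\le\tfrac{16}3\sum_{j=1}^kg_j. \tag{6}$$

*Step 2: splitting the reward.* Let $\eta(s)=n\mu_k(s)$, $\bar\eta(s)=\max\{\eta(s),e^{-1}\}$ and $w=n\,b_k(s_k)/\bar\eta(s_k)$. Since $b_k$ is the posterior under $P$,

$$\mathbb E_P\,\rho(b_k)=\mathbb E_P\ln\big(n\,b_k(s_k)\big)=\mathbb E_P\ln\bar\eta(s_k)+\mathbb E_P\ln w. \tag{7}$$

For $0\le x<e^{-1}$, we have $x\ln\frac1{ex}\le e^{-2}\le1-2e^{-1}\le\kappa(x)$. Also, $\frac1n\sum_s\kappa(\eta(s))=\rho(\mu_k)$. Therefore

$$\mathbb E_P\ln\bar\eta(s_k)=\rho(\mu_k)+\frac1n\sum_{s:\,\eta(s)<1/e}\eta(s)\ln\frac1{e\,\eta(s)}\le2\rho(\mu_k). \tag{8}$$

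*Step 3: change of measure.* We have $0\le w\le en$. Independence of $s_k$ and $h_k$ under $R$ gives

$$\mathbb E_R\,w=\mathbb E_R\sum_sb_k(s)\frac{\eta(s)}{\bar\eta(s)}\le1.$$

Lemma 2 with $L=en$ now gives

$$\mathbb E_P\ln w\le\mathbb E_R[\Lambda_k\ln w-w+1]\le(2+\ln n)\,\mathbb E_R\,\phi(\Lambda_k).$$

Together with (6)–(8), this proves (5).

Finally, apply (5) to an optimal policy, multiply by $\gamma^k$, and sum over $k$. The bound on $V^*_t$ follows from $\sum_{k=j}^t\gamma^k\le\gamma^j\tau$ for $j\ge1$. ∎

The next lemma supplies the lower bound on the greedy value.

**Lemma 3.** *For the entropy reward, $V^G_t(b_0)\ge V^\emptyset+cG$, with $c=\beta$ under (S) and $c=1/K$ under (CI).*

*Proof.* For a sequence $\sigma=(\sigma_1,\dots,\sigma_j)$ of feasible sets, define

$$U_\sigma(b)=\rho(b)+\sum_{k=1}^j\gamma^k\left[\rho(bT^k)+c\,I_{bT^k}(\sigma_k)\right].$$

With $\mu=bT^k$, the bracket equals $\ln n-(1-c)H_\mu(s)-cH_\mu(s\mid z)$, where $z$ denotes the readings of $\sigma_k$. Entropy and conditional entropy are concave in $\mu$, so $U_\sigma-\rho$ is convex.

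We show by induction that $V^G_j\ge U_\sigma$ at all beliefs, for every $\sigma$ of length $j$. For $j=0$ the two sides are equal. For $j\ge1$, let $\sigma'=(\sigma_2,\dots,\sigma_j)$. Use the inductive hypothesis, apply (2) to $U_{\sigma'}-\rho$, and apply (3) to $\rho$. For every $a$, this gives

$$Q^G_j(b,a)\ge\rho(b)+\gamma\left[U_{\sigma'}(bT)+I_{bT}(a)\right]. \tag{9}$$

Under (S), inequality (4) gives $V^G_j(b)\ge\beta Q^G_j(b,\sigma_1)+(1-\beta)Q^G_j(b,\emptyset)$.

Under (CI), submodularity of $I_{bT}$ gives a sensor $i$ with $I_{bT}(\{i\})\ge I_{bT}(\sigma_1)/K$. At least one set $a$ compared in the last greedy iteration contains $i$. For that set, $V^G_j(b)\ge Q^G_j(b,a)$ and $I_{bT}(a)\ge I_{bT}(\{i\})$.

In both cases, (9) yields

$$V^G_j(b)\ge\rho(b)+\gamma\left[U_{\sigma'}(bT)+c\,I_{bT}(\sigma_1)\right]=U_\sigma(b).$$

To finish, take $j=t$ and $b=b_0$, and choose each $\sigma_k$ to attain $g_k$. ∎

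**Proof of Theorem 3.** Let $A=\frac{16}{3c}\tau(2+\ln n)$, so that $A\ge2$. Theorem 2 gives

$$V^*_t(b_0)\le2V^\emptyset+AcG\le A\,(V^\emptyset+cG). \tag{10}$$

Apply Lemma 3, noting that $16/(3\beta)<9$ and $16K/3<6K$. The term $\beta^t$ comes from Theorem 1. ∎

### 7.2 Results from subsection 4.3

The usual analysis of greedy maximization survives the addition of an arbitrary monotone term.

**Lemma 4.** *Let $I$ be monotone and submodular, let $\Psi$ be monotone, and let $I(\emptyset)=\Psi(\emptyset)=0$. The greedy set for $F=I+\Psi$ satisfies $F(a^G)\ge\beta g$, where $g=\max_{|a|\le K}I(a)$.*

*Proof.* Let $a_i$ be the set after $i<K$ iterations. By monotonicity and submodularity, some new sensor increases $I$ by at least $(g-I(a_i))/K$. That sensor does not decrease $\Psi$, and $I(a_i)\le F(a_i)$. Hence

$$F(a_{i+1})-F(a_i)\ge\frac{g-F(a_i)}K.$$

Iterating gives $g-F(a_K)\le(1-1/K)^Kg$. ∎

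**Proof of Theorem 4.** Let $\alpha_b\in\Gamma_j$ have action $a$. For any belief $b'$, Bayes' rule gives

$$\alpha_b\cdot b'=\gamma\sum_z\Pr(z\mid b',a)\sum_s b'^{\,a,z}(s)\left[\ln\big(n\,b^{a,z}(s)\big)+\alpha^z(s)\right]. \tag{11}$$

By Gibbs' inequality, the inner sum is at most $\rho(b'^{\,a,z})+\alpha^z\cdot b'^{\,a,z}$. By induction on $j$, the plan of any $\alpha\in\Gamma_j$ therefore has value at least $\rho(b')+\alpha\cdot b'$ at every $b'$. For $\alpha=\mathbf 0$, this follows from $\rho\ge0$. Thus $V^{\hat\pi}_t(b_0)\ge\hat V_t(b_0)$.

Taking $b'=b$ in (11) shows that $\hat V_j(b)\ge Q_{\hat V_{j-1}}(b,a^G)$ for $b\in B$. By (3), for every $a$,

$$Q_{\hat V_{j-1}}(b,a)=\rho(b)+\gamma\left[\hat V_{j-1}(bT)+I_{bT}(a)+\Psi(a)\right],$$

where $\Psi(a)=\mathbb E_zW_{j-1}(b^{a,z})-W_{j-1}(bT)$. By (2), $\Psi$ is monotone and $\Psi(\emptyset)=0$. So Lemma 4 applies. At $b=\mu_k$ with $k=t-j$, it gives

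$$\hat V_j(\mu_k)\ge\rho(\mu_k)+\gamma\left[\hat V_{j-1}(\mu_{k+1})+\beta g_{k+1}\right].$$

Unrolling gives $\hat V_t(b_0)\ge V^\emptyset+\beta G$. Inequality (10) with $c=\beta$ completes the proof. ∎

### 7.3 Results from Section 5

For subsets $C_1,\dots,C_N$ of a finite set $U$, let $f(a)=|\bigcup_{i\in a}C_i|/|U|$. This function is monotone and submodular. Feige (1998) proved that, for every $\epsilon\in(0,e^{-1})$, it is NP-hard to distinguish $\max_{|a|\le K}f(a)=1$ from $\max_{|a|\le K}f(a)\le1-e^{-1}+\epsilon$.

**Proof of Theorem 5.** A state is $(c,y,\xi)$, with a clock $c\in\{0,\dots,t+1\}$ and $y,\xi\in\{\pm1\}$. A transition draws a uniform $\xi'$, and sets $y'=y\xi'$ and $c'=\min\{c+1,t+1\}$.

The readings are generated from a fresh uniform $u\in U$. Sensor $i$ reports the current $\xi$ if $u\in C_i$, and a blank otherwise. The reward is

$$\rho(b)=|b(c=t,\,y=1)-b(c=t,\,y=-1)|.$$

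From any belief $b$, action $a$ reveals the new $\xi$ with probability $f(a)$. It then leads to one of two equally likely beliefs $b^+,b^-$, which do not depend on $a$. Otherwise it leads to $bT$.

Under $bT$, the sign $y$ is uniform and independent of the clock. This remains true after any later readings, so all rewards from $bT$ onward are zero. Hence, for every $\pi$,

$$Q^\pi_j(b,a)=\rho(b)+\gamma f(a)\,\frac{V^\pi_{j-1}(b^+)+V^\pi_{j-1}(b^-)}2.$$

This is non-negative, monotone and submodular.

Let $b_0$ be the point mass at $(0,1,1)$. If $b$ is a point mass, so are $b^+$ and $b^-$. Backward induction on the clock gives

$$V^*_t(b_0)=\Big(\gamma\max_{|a|\le K}f(a)\Big)^t,\qquad V^G_t(b_0)=\big(\gamma f(a^G)\big)^t,$$

where $a^G$ is the greedy set for $f$. Each state has at most $|U|$ possible joint readings, so the instance has polynomial size. Feige's theorem gives (b).

For (a), we use a standard worst case for greedy coverage. Let $U=\{1,\dots,K\}^{K+1}$, with coordinates $u_0,\dots,u_K$. For $1\le i\le K$, let $C_i=\{u:u_i=1\}$ and $C_{K+i}=\{u:u_0=i\}$.

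After sensors $1,\dots,m$ are chosen, every remaining sensor has marginal gain $(1-1/K)^m/K$. Thus $a^G=\{1,\dots,K\}$ and $f(a^G)=\beta$, while the other $K$ sets cover $U$. ∎

**Proof of Theorem 6(a).** Let $K=1$ and $J=\lceil\log_2(t\ell)\rceil$. A state consists of two fixed strings $w\in\{0,1\}^J$ and $x\in\{0,1\}^\ell$, and a bit $d$ that is redrawn uniformly at each step. Let $b_0$ be uniform, so all blind beliefs are uniform. The sensors use independent randomness and are of three kinds.

- For each string $v$ of length $j\in\{0,\dots,J-1\}$, a sensor answers with probability $p_j=\min\{1,2^{j+4}/t\}$ and is otherwise blank. Its answer is $w_{j+1}$ if $w$ begins with $v$, and a fair coin otherwise.
- For each $v\in\{0,1\}^J$, a sensor reports $x$ if $w=v$, and a uniform string otherwise.
- A *decoy* reports $d$ with probability $32/t$ and is otherwise blank.

At the uniform belief, the first kind has mutual information $p_j2^{-j}\ln2\le(16/t)\ln2$. The second has $2^{-J}\ell\ln2\le(\ln2)/t$, and the decoy has $(32/t)\ln2$.

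If all vectors in $\Gamma_{j-1}$ are constant, the backup selects the decoy and produces another constant vector. So $\hat\pi$ always selects the decoy, and its value is $32\ln2$.

Another policy learns $w$ bit by bit, repeating the sensor for the known prefix until it answers. The expected number of steps is $\sum_j1/p_j\le J+t/8\le t/4$. By Markov's inequality, it finishes within $t/2$ steps with probability at least $1/2$. It then reads $x$ and earns at least $(J+\ell)\ln2\ge\frac12\ln n$ on each of at least $t/2$ steps.

Thus $V^*_t(b_0)\ge(t\ln n)/8$. The claim follows from $256\ln2<180$. ∎

Parts (b) and (c) share a construction. Let $\ell\ge2$, $M=2^\ell$ and $D=4Kt^2\ell$. The chain spends a fixed positive number of steps in a *gate* with $n_c$ states. It then enters a *vault* of absorbing states $(y,x)\in\mathbb Z_D\times\{1,\dots,M\}$. The gate supplies the key $y$, and $x$ is drawn uniformly on entry.

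For each $v\in\mathbb Z_D$, a vault sensor reports $x$ if the state is in the vault and $y=v$, and is otherwise blank. All other sensors are blank in the vault.

We require $D\le M$ and $tn_c\le DM$. Each gate state is split into $r=\lfloor DM/(tn_c)\rfloor$ copies. The copy index is independently uniform at every gate step, including step 0, and affects nothing else. Then $n\le(1+1/t)DM$ and $\ell\ln2\le\ln n\le2\ell$.

**Lemma 5.** *Each step in the gate yields reward at most $\ln(4tn_c)$. An agent that knows $y$ on entry can earn $\ln n$ at every step in the vault. An agent whose belief about $y$ is uniform on entry earns an expected total of at most 2 in the vault.*

*Proof.* In the gate, the belief has entropy at least $\ln r$, and $n/r\le4tn_c$. An agent that knows $y$ can read $x$ immediately.

If $y$ is uniform, at most $Kt$ keys are tested, so the key is found with probability at most $Kt/D$. Until it is found, the belief is uniform on at least $(D-Kt)M$ states. The reward is then at most

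$$\ln(1+1/t)-\ln(1-Kt/D)\le\frac1t+\frac{2Kt}D.$$

Over at most $t$ steps, the expected total is at most $1+Kt^2(\ln n+2)/D\le2$. ∎

**Proof of Theorem 6(b).** Let $K=2$. The gate has a start state at time 0. At time 1 it has a uniform state $(y,\xi,d)\in\mathbb Z_D^2\times\{1,\dots,2D\}$, and the vault is entered at time 2. Thus $n_c=1+2D^3$, and the size requirements follow from $M\ge192t^5\ell^2=3tD^2$.

Three gate sensors report $\xi$, $y+\xi$ and $d$, respectively, and are blank in the start state. All sensors are deterministic, so (CI) holds. The first two together reveal $y$, so $V^*_t(b_0)\ge(t-1)\ln n$.

The quantity $V^G_{t-1}(b)-\rho(b)$ depends on $b$ only through $bT$. Any single sensor at time 1 leaves $y$ uniform, so it leaves the same prediction for time 2. The first greedy choice therefore maximizes immediate information. It is the sensor for $d$, which gives $\ln(2D)$ against at most $\ln D$ for the others.

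Whichever sensor is added second, $y$ remains uniform. Lemma 5 gives

$$V^G_t(b_0)\le2\ln(4tn_c)+2=O(\ln(t\ell)).$$

Since $\ln n=\Theta(\ell)$, the claim follows. ∎

**Proof of Theorem 6(c).** Take a coverage instance of size $\nu\ge\max\{N,K,|U|\}$ whose optimum is either 1 or at most $2/3$. Set

$$t=\nu,\qquad\ell=\lceil6\log_2\nu\rceil,\qquad m=\lceil3\ln(t\ell)\rceil.$$

The gate states are $(c,y,\xi,u)\in\{0,\dots,m\}\times\mathbb Z_D^2\times U$, and the initial one is known and has $c=0$. Each of the first $m$ transitions increments $c$, draws $\xi$ and $u$ independently and uniformly, and adds the new $\xi$ to $y$. The next transition enters the vault. Gate sensor $i$ reports $\xi$ if $u\in C_i$, and is otherwise blank.

For large $\nu$, we have $m\le t/2$ and

$$t(m+1)D|U|\le4\nu^5\ell(m+1)\le M,$$

so the size requirements hold. The POMDP has size polynomial in $\nu$, deterministic sensors, and $\ln n=\Theta(\ln t)$.

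If $K$ sets cover $U$, the agent can read every increment and know $y$. Then $V^*_t(b_0)\ge(t-m)\ln n=\Omega(t\ln t)$.

Otherwise, any policy reads all $m$ increments with probability at most $(2/3)^m\le1/(t\ell)$. Given any history with a missed increment, $y$ is uniform on entry. By Lemma 5,

$$V^*_t(b_0)\le(m+1)\ln(4tn_c)+2+\frac{t\ln n}{t\ell}=O(\ln^2t).$$

For a sufficiently large constant $C$, an approximation within ratio $C(\ln t)/t$ separates the two cases. ∎
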